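# Detours: Halving the Horizon Exponent of Offline Reinforcement Learning by Solving Derived Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much offline data is needed to plan near-optimally in an unknown Lipschitz system. Existing analyses, including that of the Deep Averagers with Costs MDP (DAC-MDP), pay the distance to the nearest data at every step. For nonexpansive dynamics on $[0,1]^d$ with $A$ actions, horizon $H$ and normalized accuracy $\epsilon$, this calls for $AH^{d}\epsilon^{-d}$ deterministic transitions or $AH^{d+1}\epsilon^{-(d+2)}$ stochastic ones. We show that the minimax sample complexities are
$$\Theta\big(AH^{(d-1)/2}\epsilon^{-d}\big)\qquad\text{and}\qquad\tilde\Theta\big(AH^{(d+1)/2}\epsilon^{-(d+2)}\big),$$
the second for $\epsilon\le H^{-1/2}$. The quantity that accumulates over time is the detour needed to pass through a data point on the way between two states, and it can be far smaller than the distance to the data. Both rates are attained by solving a finite game derived from the dataset. We also show that every nonexpansive model that fits $N$ uniformly sampled deterministic transitions has $t$-step error $\tilde O(t^{(d-1)/(2d)}(A/N)^{1/d})$, and that this is sharp.

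## 1 Introduction

Model-based reinforcement learning (RL) relies on predictions far into the future, while its data describe single steps. The standard link between the two is a simulation lemma, which bounds the one-step error and sums it over the horizon (Kearns & Singh, 2002). For nonexpansive dynamics the sum grows linearly with time, and this is tight when only the one-step error is known (Asadi et al., 2018). Compounding is a particular concern offline, where a planner can seek out model errors and no new data will correct them.

Shrestha et al. (2021) address this with the DAC-MDP. It compiles a dataset into a finite nearest-neighbor MDP and charges each transition for its distance to the data. Their performance bound contains the horizon times the worst-case neighbor distance. Making this small requires data at spacing $\epsilon/H$, so the horizon is raised to the power $d$. This leaves two questions. Is so much data necessary? If not, what should the planner solve instead?

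Our main contribution answers both questions for the Lipschitz systems studied by Fonteneau et al. (2013) and Asadi et al. (2018). The idea is as follows. Suppose that two nonexpansive maps $f,\hat f$ agree at a data point $z$, and that their rollouts are currently at $x$ and $y$. Then
$$|f(x)-\hat f(y)|\le |x-z|+|z-y|. \tag{1}$$
The usual choice of $z$ is a nearest neighbor. A better choice is a point near the segment from $x$ to $y$, even if it is far from both ends. The error then grows only by the detour through $z$, which is quadratic in the distance from $z$ to the segment. It is therefore enough for the data to meet every long thin ellipsoid, which takes far fewer points than meeting every small ball.

We turn this into a planning method and prove matching lower bounds. The table gives the results for nonexpansive systems, without logarithms.

| | Summing one-step errors | Sharp rate |
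|---|---|---|
| $t$-step error of a fitted model | $t\,(A/N)^{1/d}$ | $t^{(d-1)/(2d)}(A/N)^{1/d}$ |
| Samples, deterministic | $AH^{d}\epsilon^{-d}$ | $AH^{(d-1)/2}\epsilon^{-d}$ |
| Samples, stochastic ($\epsilon\le H^{-1/2}$) | $AH^{d+1}\epsilon^{-(d+2)}$ | $AH^{(d+1)/2}\epsilon^{-(d+2)}$ |

The upper bounds require no differentiability, mixing or transition densities. For planning, the data need only cover a neighborhood of the comparator policy. The lower bounds hold for every learner and every offline choice of where to sample.

## 2 Formal Preliminaries

The state space is $\mathcal S=[0,1]^d$ with the Euclidean norm $|\cdot|$, and there are $A$ actions. Taking action $a$ in state $s$ draws fresh, unobserved noise $\xi$ from a fixed law. It gives the reward $r(s,a,\xi)\in[0,1]$, with mean $R(s,a)$, and the next state $f(s,a,\xi)\in\mathcal S$. The system is *$L$-Lipschitz* if for all $s,z,a,\xi$,
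$$|f(s,a,\xi)-f(z,a,\xi)|\le L|s-z|,\qquad |R(s,a)-R(z,a)|\le|s-z|.$$
It is *nonexpansive* if $L=1$, and *deterministic* if $f$ and $r$ do not depend on $\xi$. Nonexpansive examples include noisy translations followed by projection onto a convex set, as in queues, inventories and navigation in a convex room. The learner knows $L$, but not $f$, $r$ or the noise law.

The discount factor is $\gamma\in[1/2,1)$ and the horizon is $H=1/(1-\gamma)$. We assume that $L\ge1$ and $\gamma L<1$, and set
$$\kappa=\frac{1-\gamma}{1-\gamma L}.$$
Thus $\kappa=1$ for nonexpansive systems, and $\kappa\le2$ when $L\le1+1/(2H)$. Values are normalized to $[0,1]$:
$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\;\Big|\;s_0=s\Big].$$
The optimal value is $V^*$. Policies are stationary and deterministic unless stated otherwise.

A dataset consists of $N$ transitions $(z_i,a_i,r_i,z_i')$. We call the pairs $(z_i,a_i)$ its *sources*. An *offline design* is a possibly random list of sources, chosen before any outcome is seen. The outcomes are then generated with independent noise. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

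## 3 Derived Games

The method has three steps. (1) Fix a finite set of core states. (2) Derive a game in which the planner chooses which recorded experience to rely on, and an adversary moves the recorded outcome as far as the Lipschitz condition allows. (3) Solve the game by value iteration, and act at a new state as the planner does at a nearby core state.

### 3.1 Game Definition

Let $\mathcal G\subset\mathcal S$ be a grid of $O(\eta^{-d})$ core states, with a measurable rounding map $s\mapsto[s]\in\mathcal G$ such that $|s-[s]|\le\eta$. For a transition $(z,a,r,z')$, a core state $y$ and a function $V:\mathcal G\to\mathbb R$, put $\ell=|y-z|+2\eta$ and
$$Z[V](y)=(1-\gamma)\big(r-\min\{\ell,1\}\big)+\gamma\min\big\{V(y'):y'\in\mathcal G,\ |y'-z'|\le L\ell\big\}. \tag{2}$$
The last set is nonempty, since it contains $[z']$.

A *probe* $p=(a,\nu)$ is an action together with a distribution on states. It plays the role of a neighbor set. To sample from $p$, draw $z\sim\nu$ and take action $a$ there. Given a finite nonempty set $\mathcal P$ of probes, define
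$$B_p[V](y)=\mathbb E_p\,Z[V](y),\qquad B[V](y)=\max\Big\{0,\ \max_{p\in\mathcal P}B_p[V](y)\Big\}.$$
The operator $B$ is a monotone $\gamma$-contraction that maps $[0,1]^{\mathcal G}$ to itself. Let $\tilde V$ be its fixed point. The policy $\tilde\pi$ takes, at $s$, the action of a probe that maximizes $B_p[\tilde V]([s])$.

For a deterministic system we use one probe $(a_i,\delta_{z_i})$ per transition, so the dataset determines $B$ exactly. For a stochastic system the probes are the data distribution conditioned on thin ellipsoids, and $B$ is estimated from samples.

### 3.2 Performance Lower Bound

For a scale $\rho\ge0$, define the *detour* at $(x,a)$ by
$$\Delta_\rho(x,a)=\min\Big\{1,\ \sup_{y\in\mathcal S,\,|y-x|\le\rho}\ \min_{(a,\nu)\in\mathcal P}\ \mathbb E_{z\sim\nu}\big(|x-z|+|z-y|-\rho\big)_+\Big\}.$$
It equals $1$ if no probe has action $a$.

**Theorem 3.1.** *For every $L$-Lipschitz system, policy $\pi$, initial state $s$ and scale $\rho\ge0$,*
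$$V^{\tilde\pi}(s)\ \ge\ \tilde V([s])\ \ge\ V^\pi(s)-\kappa\Big(\rho+\mathbb E_\pi\sum_{t\ge0}\gamma^t\Delta_\rho(s_t,a_t)+3H\eta\Big).$$

*All proofs are in Appendix A.* The scale $\rho$ is paid once, and only the detours are summed over time. The last term is a rounding error that can be reduced without more data. The game does not depend on $\rho$, so the best scale applies automatically. With point probes and $\rho=0$, the detour is twice the nearest-neighbor distance, capped at one, and we recover a bound of the usual kind.

**Comparison with distance costs.** The difference is visible already for $d=1$. Place sources at all multiples of $h$, where $1/h$ is an integer, and record each of two actions $k$ times at each. Action 0 stays in place with reward $(s+h)/2$. Action 1 moves to $\min\{1,s+h/3\}$ with reward $s/2$.

A DAC-MDP with $k$ neighbors matches the state $h/3$ back to $0$. For every nonnegative cost factor, its policy therefore stays at $0$ and earns $h/2$, whereas moving earns order $\min\{1,Hh\}$. On the same data $\Delta_{2h}\equiv0$, so the derived game loses at most $2h+3H\eta$.

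## 4 Sample Complexity

For $0<\rho\le1$, $t\ge1$ and $x,y\in\mathcal S$ with $|x-y|\le\rho$, define the *needle*
$$K_{\rho,t}(x,y)=\{z\in\mathcal S:\ |x-z|+|z-y|\le\rho+\rho/t\}.$$
It has length of order $\rho$ and width at least of order $\rho/\sqrt t$. Its volume is at least $c\rho^dt^{-(d-1)/2}$ (Lemma A.3), which explains the exponents below. We begin with prediction.

**Theorem 4.1 (Rollouts).** *Let $f$ be deterministic and nonexpansive, and let $N\ge2$ sources be independent and uniform. With probability at least $1-\delta$, the following holds for every nonexpansive $\hat f$ that fits the data, every initial state, every action sequence and every $t\ge1$. The rollouts of $f$ and $\hat f$ satisfy*
$$|s_t-\hat s_t|\le C\,t^{\frac{d-1}{2d}}\Big(\frac{A\log(N/\delta)}{N}\Big)^{1/d}.$$

The bound is uniform over action sequences, so it holds even for a planner that searches for model errors.

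For planning, fix $\epsilon\in(0,1/2]$ and $\Lambda\ge1$. A source distribution $\mu$ *covers* $(x,a)$ if
$$\mu(F\times\{a\})\ge\frac{\operatorname{vol}(F)}{\Lambda A}\quad\text{for all measurable }F\subset\{z\in\mathcal S:|z-x|\le\epsilon\}.$$
It covers a policy $\pi$ from $s$ if $\pi$, started at $s$, almost surely visits only covered pairs. The uniform distribution covers every policy with $\Lambda=1$. Let
$$M=AH^{(d-1)/2}(\kappa/\epsilon)^d.$$

**Theorem 4.2 (Deterministic systems).** *Consider deterministic $L$-Lipschitz systems, and solve the derived game with $\eta=\epsilon/(5\kappa H)$.*

*(a) There is a fixed design with at most $CM$ sources for which $V^{\tilde\pi}\ge V^*-\epsilon$ at every state of every such system.*

*(b) Suppose that $N\ge C\Lambda M\log(\Lambda M/\delta)$ sources are drawn independently from $\mu$. With probability at least $1-\delta$, we have $V^{\tilde\pi}(s)\ge V^\pi(s)-\epsilon$ for all $\pi$ and $s$ such that $\mu$ covers $\pi$ from $s$.*

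The event in (b) depends only on the sources. The guarantee therefore survives relabeling the data with another 1-Lipschitz reward, removing actions, or shortening the horizon.

**Theorem 4.3 (Stochastic systems).** *There is an algorithm with the following property. For any $L$-Lipschitz system and any unknown $\mu$, given*
$$N\ \ge\ C\Lambda M\Big(\frac H{\epsilon^2}+H^2\log\frac2\epsilon\Big)\log\frac{AH\kappa}{\epsilon\delta}$$
*independent transitions with sources from $\mu$, it returns a policy $\hat\pi$. With probability at least $1-\delta$, we have $V^{\hat\pi}(s)\ge V^\pi(s)-\epsilon$ for all $\pi$ and $s$ such that $\mu$ covers $\pi$ from $s$.*

**Theorem 4.4 (Necessity).** *Let $d\ge2$, $A\ge2$ and $\epsilon\le c$. Fix any offline design of size $N$ and any learner, which may return a randomized, history-dependent policy $\hat\pi$. In each case below there are a nonexpansive system and a state $s_0$ with $\mathbb E[V^*(s_0)-V^{\hat\pi}(s_0)]\ge\epsilon$.*

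*(a) $N\le cAH^{(d-1)/2}\epsilon^{-d}$. Here the system is deterministic.*

*(b) $N\le cAH^{(d+1)/2}\epsilon^{-(d+2)}$.*

*Moreover, for any $N$ fixed sources and any $t\ge2$, there are two deterministic nonexpansive systems that agree on the sources and whose rollouts, from a common state under common actions, differ after $t$ steps by at least $c\min\{1,t^{(d-1)/(2d)}(A/N)^{1/d}\}$.*

For $1\le L\le1+1/(2H)$, the deterministic bounds match up to constants. Taking $\delta=\epsilon$ shows that the stochastic bounds match up to logarithms when $\epsilon\le H^{-1/2}$. For unnormalized returns, this is the range of errors up to order $\sqrt H$.

**Where to sample.** A regular lattice is a suboptimal design, because it has empty corridors. The proof of Theorem 4.4 shows that a cubic lattice needs at least $cH^{d/2}\epsilon^{-d}$ points, a factor $\sqrt H$ above the optimum. The design in Theorem 4.2(a) instead samples the walls of a coarse grid.

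**Computation.** Both algorithms run in time polynomial in $N$, $H$, $A$ and $|\mathcal G|$. The core has $O((\kappa H/\epsilon)^d)$ states and can be larger than the dataset. The saving is in data, not in the size of the planning problem.

## 5 Related Work

**Averagers and distance costs.** Derived MDPs go back to Gordon (1995). Pazis & Parr (2013) use distances as exploration bonuses. Fonteneau et al. (2013) and Shrestha et al. (2021) use them as penalties. The resulting bounds depend on covering radii or neighbor distances. Theorem 3.1 replaces these by detours.

**Lipschitz models.** Asadi et al. (2018) bound the $t$-step error by the one-step error times $\sum_{i<t}L^i$. This gives the first two baselines in our table. The third is what discretizing at scale $\epsilon/H$ gives with the tabular rate of Azar et al. (2013). Zhou et al. (2024) study model error and sample complexity under Wasserstein regularity. Shah & Xie (2018) and Zhao & Lai (2023) assume Lipschitz transition densities, which excludes deterministic systems. Maran et al. (2024) show that Lipschitz MDPs in general need data exponential in the horizon, so some restriction on $L$ is unavoidable. We know of no earlier upper or lower bound with our horizon exponents.

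**Set-valued backups.** Enclosing an unknown successor in a Lipschitz ball around an observed one is an established idea. It appears in set-membership identification (Milanese & Novara, 2004) and, with unobserved noise, in the abstractions of Nazeri et al. (2025). The closest precursor of (2) is the two-stage trust-region relaxation of Fonteneau et al. (2012), who prove its convergence as the dispersion of the data tends to zero. Our contribution is the detour analysis and the sharp rates that follow from it.

**Proof techniques.** Lemma A.2 compares values at two different states. This resembles the doubling of variables behind square-root error bounds for monotone numerical schemes (Crandall & Lions, 1984). The solver in Lemma A.4 adapts monotone variance-reduced value iteration (Sidford et al., 2018), with the truncated increments of Jin et al. (2024), to the operator (2). Its quadratic correction is a form of the total-variance argument of Azar et al. (2013).

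## 6 Summary

In nonexpansive Euclidean systems, long-horizon error is governed by detours through the data. A finite game that exploits this attains the minimax offline sample complexity, whose horizon exponent is at most half of what summing one-step errors gives.

Three questions remain open here. The stochastic bounds differ by a factor $H\epsilon^2$, up to logarithms, when $\epsilon>H^{-1/2}$. The lower bounds do not cover adaptive data collection. Finally, we assume a known metric in which the dynamics are Lipschitz for each noise value, and we do not address how to learn such a representation.

## References

- K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
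- M. Crandall, P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation*, 1984.
- R. Fonteneau, D. Ernst, B. Boigelot, Q. Louveaux. Min max generalization for two-stage deterministic batch mode reinforcement learning: relaxation schemes. arXiv:1202.5298, 2012.
- R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 2013.
- G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- D. Maran, A. M. Metelli, M. Papini, M. Restelli. Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. arXiv:2405.06363, 2024.
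- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- M. Milanese, C. Novara. Set membership identification of nonlinear systems. *Automatica*, 2004.
- M. Nazeri et al. Data-driven abstraction and synthesis for stochastic systems with unknown dynamics. arXiv:2508.15543, 2025.
- J. Pazis, R. Parr. PAC optimal exploration in continuous space Markov decision processes. *AAAI*, 2013.
- D. Shah, Q. Xie. Q-learning with nearest neighbors. *NeurIPS*, 2018.
- A. Shrestha, S. Lee, P. Tadepalli, A. Fern. DeepAveragers: offline reinforcement learning by solving derived non-parametric MDPs. *ICLR*, 2021.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.
- P. Zhao, L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.
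- Y. Zhou, Y. Song, S. Yüksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116, 2024.

## A Appendix: Theoretical Proofs

Besides textbook inequalities, we use two published results.

**Net theorem** (Blumer et al., 1989). For a class of sets of VC dimension $v$, a sample of $O(q^{-1}(v\log(2/q)+\log(2/\delta)))$ independent points meets every member of probability at least $q$, with probability at least $1-\delta$. We apply this to the sets (ellipsoid)$\,\times\{a\}$, for which $v=O(d^2)$.

**Empirical Bernstein bound** (Maurer & Pontil, 2009). Take $k\ge2$ i.i.d. variables in $[-1,1]$ with mean $m$ and standard deviation $\sigma$, and let $\hat m,\hat\sigma$ be the sample versions. For $\iota\ge1$, with probability at least $1-Ce^{-\iota}$,
$$|\hat m-m|\le C\big(\hat\sigma\sqrt{\iota/k}+\iota/k\big),\qquad\hat\sigma\le\sigma+C\sqrt{\iota/k}.$$
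Subtracting the first bound from $\hat m$ gives a statistic $\underline m$ with
$$m-C\big(\sigma\sqrt{\iota/k}+\iota/k\big)\le\underline m\le m. \tag{3}$$

### A.1 The Detour Bound

Call $V:\mathcal G\to\mathbb R$ *certified* by a choice of probes $p(\cdot)$ if $V(y)\le\max\{0,B_{p(y)}[V](y)\}$ for all $y$. Its policy takes the action of $p([s])$ at $s$.

**Lemma A.1.** *If $V$ is certified and has policy $\pi$, then $V\le\tilde V$ and $V([s])\le V^\pi(s)$ for all $s$.*

*Proof.* We have $V\le B[V]$, and iterating gives $V\le\tilde V$.

Let $\chi=\sup_s(V([s])-V^\pi(s))_+$. Fix $s$ such that $y=[s]$ has $V(y)>0$, and write $p(y)=(a,\nu)$. Draw $z\sim\nu$ and $\xi$ independently, and set $z'=f(z,a,\xi)$ and $s'=f(s,a,\xi)$. Then
$$|[s']-z'|\le\eta+L(|y-z|+\eta)\le L\ell,$$
so $[s']$ is allowed in (2). Also $R(z,a)-\min\{\ell,1\}\le R(s,a)$. Therefore
$$V(y)\le(1-\gamma)R(s,a)+\gamma\,\mathbb EV([s'])\le V^\pi(s)+\gamma\chi.$$
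The bound $V(y)\le V^\pi(s)+\gamma\chi$ is trivial when $V(y)\le0$. Hence $\chi\le\gamma\chi$, so $\chi=0$. ∎

**Lemma A.2.** *Fix $\pi$ and $\rho$, and let $U(x)=\mathbb E_\pi[\sum_t\gamma^t(\Delta_\rho(s_t,a_t)+2\eta)\mid s_0=x]$. For all $x\in\mathcal S$ and $y\in\mathcal G$,*
$$\tilde V(y)\ge V^\pi(x)-\kappa\max\{|x-y|,\rho\}-\kappa U(x).$$

*Proof.* Let $\chi\ge0$ be the least number such that the inequality holds for all $x,y$ after $\chi$ is subtracted from its right side. It is finite. Fix $x,y$ and let $a=\pi(x)$. If $\Delta_\rho(x,a)=1$, the right side is at most $0$ and the inequality holds.

Otherwise, let $y^\circ=y$ if $|x-y|\le\rho$. If $|x-y|>\rho$, let $y^\circ$ be the point of the segment $[x,y]$ at distance $\rho$ from $x$. In both cases $\rho+|y-y^\circ|=\max\{|x-y|,\rho\}$. Choose a probe $p=(a,\nu)$ with
$$\mathbb E_{z\sim\nu}(|x-z|+|z-y^\circ|-\rho)_+\le\Delta_\rho(x,a).$$
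Put $D=\max\{\rho,\ |x-z|+|z-y|+2\eta\}$. By the triangle inequality,
$$\mathbb ED\le\max\{|x-y|,\rho\}+\Delta_\rho(x,a)+2\eta. \tag{4}$$

Use the same noise for $x'=f(x,a,\xi)$ and $z'=f(z,a,\xi)$. Every $y'$ allowed in (2) has $|x'-y'|\le L|x-z|+L\ell$, so $\max\{|x'-y'|,\rho\}\le LD$. Also $R(z,a)-\min\{\ell,1\}\ge R(x,a)-D$. Since $(1-\gamma)+\gamma\kappa L=\kappa$,
$$\begin{aligned}\tilde V(y)\ge B_p[\tilde V](y)&\ge(1-\gamma)\big(R(x,a)-\mathbb ED\big)+\gamma\,\mathbb E\big[V^\pi(x')-\kappa LD-\kappa U(x')-\chi\big]\\&=V^\pi(x)-\kappa\,\mathbb ED-\kappa\gamma\,\mathbb EU(x')-\gamma\chi\\&\ge V^\pi(x)-\kappa\max\{|x-y|,\rho\}-\kappa U(x)-\gamma\chi.\end{aligned}$$
The last step uses (4) and $U(x)=\Delta_\rho(x,a)+2\eta+\gamma\,\mathbb EU(x')$. Hence $\chi\le\gamma\chi$, so $\chi=0$. ∎

**Proof of Theorem 3.1.** The maximizing probes certify $\tilde V$, so Lemma A.1 gives the first inequality. For the second, apply Lemma A.2 with $x=s$ and $y=[s]$. The rounding terms total at most $\eta+2H\eta\le3H\eta$. ∎

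### A.2 Needles and Deterministic Systems

**Lemma A.3.** *Let $w=\rho/(8\sqrt t)$. For each needle $K_{\rho,t}(x,y)$ there is a segment in $\mathcal S$ of length $\rho/8$ such that the needle contains every point of $\mathcal S$ within $w$ of it. Consequently the needle has volume at least $c\rho^dt^{-(d-1)/2}$.*

*Proof.* If $|x-y|\le\rho/2$, the needle contains every point of $\mathcal S$ within $\rho/4$ of $x$. Any segment in $\mathcal S$ of length $\rho/8$ starting at $x$ will do.

Otherwise, consider the solid ellipsoid $\{z\in\mathbb R^d:|x-z|+|z-y|\le\rho+\rho/t\}$. It contains $x$, $y$, and the ball around their midpoint of radius
$$\tfrac12\sqrt{(\rho+\rho/t)^2-|x-y|^2}\ \ge\ \rho/\sqrt{2t}\ \ge\ 2w.$$
By convexity it contains the ball of radius $w$ around each point of the middle half of $[x,y]$. That middle half has length more than $\rho/4$.

For the volume, place at least $\rho/(16w)$ disjoint open balls of radius $w$ with centers on the segment. Since $w\le1/8$, each has at least a $2^{-d}$ fraction of its volume in the cube. ∎

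**Proof of Theorem 4.1.** By the net theorem, with probability at least $1-\delta$, every needle of volume at least $v_0=CA\log(N/\delta)/N$ contains a source for every action. Given $t$, choose $\rho$ so that the volume bound of Lemma A.3 equals $v_0$. If $\rho>1$, the claim is trivial.

Otherwise let $D_j=|s_j-\hat s_j|$. Construct $y^\circ$ as in Lemma A.2 from $x=s_j$ and $y=\hat s_j$. Take a source $z\in K_{\rho,t}(x,y^\circ)$ with the current action. By (1),
$$D_{j+1}\le|x-z|+|z-y^\circ|+|y^\circ-y|\le\max\{D_j,\rho\}+\rho/t.$$
Since $D_0=0$, we get $D_t\le2\rho$, which is the stated bound. ∎

**Proof of Theorem 4.2.** Put $\rho=\epsilon/(5\kappa)$, so that $\eta=\rho/H$. If every needle $K_{\rho,H}(x,y)$ with first focus $x$ contains a source with action $a$, then $\Delta_\rho(x,a)\le\rho/H$. If this holds at the pairs that $\pi$ visits, Theorem 3.1 bounds the loss by $\kappa(\rho+\rho+3\rho)=\epsilon$.

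(a) In each coordinate direction, cut the cube by parallel hyperplanes at spacing at most $\rho/(8\sqrt d)$, including its faces. Every segment of length $\rho/8$ in the cube meets one of these $O(1/\rho)$ walls. On each wall place a $w$-net of $O(w^{-(d-1)})$ points, where $w=\rho/(8\sqrt H)$, and record every action there. By Lemma A.3 this design meets every needle with every action. Its size is $O(A\rho^{-1}w^{-(d-1)})=O(M)$.

(b) Each needle $K_{\rho,H}(x,y)$ lies within $2\rho\le\epsilon$ of $x$. If $(x,a)$ is covered, Lemma A.3 therefore gives $\mu(K_{\rho,H}(x,y)\times\{a\})\ge c/(\Lambda M)$. Apply the net theorem. ∎

### A.3 Stochastic Systems

Needles overlap, so different probes share samples. We therefore use a solver that needs independence only across rounds. A *round of size $k$* supplies $k$ i.i.d. samples from each probe, independent of all earlier rounds. Within a round, the samples of different probes may be arbitrarily dependent.

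**Lemma A.4.** *Let $\iota\ge C\log(|\mathcal G||\mathcal P|H/(\epsilon\delta))$. Using rounds of total size $O(\iota(H\epsilon^{-2}+H^2\log(2/\epsilon)))$, one can compute $V$ and $p(\cdot)$ such that, with probability at least $1-\delta$, $V$ is certified by $p(\cdot)$ and $V\ge\tilde V-\epsilon$.*

*Proof.* We describe an epoch that starts with a certified $V_0\ge0$ satisfying $V_0\ge\tilde V-\alpha$, and halves $\alpha$. The first epoch has $V_0=0$ and $\alpha=1$, and we stop once $\alpha\le\epsilon$. By a union bound, the concentration statements below hold together for all states, probes, rounds and epochs with probability at least $1-\delta$.

Put $n=\lceil H\rceil$ and $\lambda=\alpha/16$. Let $\tilde\sigma=\tilde\sigma(y,p)$ be the standard deviation of $Z[\tilde V](y)$ under $p$. For $j=0,\dots,n-1$ we form estimates $q_j(y,p)$ and set
$$V_{j+1}(y)=\max\Big\{V_j(y),\ \min\big\{\max_pq_j(y,p),\ V_j(y)+\alpha/H\big\}\Big\}.$$
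Whenever the value at $y$ increases, we store a maximizing probe as $p(y)$.

*The estimates.* First use a round of size $k=\lceil C\iota(H\alpha^{-2}+H^2)\rceil$ and apply (3) to $Z[V_0](y)\in[-1,1]$. By Lemma A.1 we have $\|V_0-\tilde V\|_\infty\le\alpha$, so this variable has standard deviation at most $\tilde\sigma+\alpha$. The statistic $\underline m$ thus underestimates $B_p[V_0](y)$ by at most
$$C\big((\tilde\sigma+\alpha)\sqrt{\iota/k}+\iota/k\big)\le\lambda\tilde\sigma^2+\frac{\alpha}{32H}.$$
Here we used $C\tilde\sigma\sqrt{\iota/k}\le\lambda\tilde\sigma^2+C^2\iota/(4\lambda k)$ and took the constant in $k$ large.

For $j\ge1$, once $V_j$ is known, use a round of size $k'=\lceil CH\iota\rceil$. Let $I_j$ be the sample mean of $Z[V_j](y)-Z[V_{j-1}](y)$, a variable in $[0,\alpha/H]$. The difference between $\sum_{i\le j}I_i$ and $B_p[V_j](y)-B_p[V_0](y)$ is a sum of at most $nk'$ martingale differences, each bounded by $\alpha/(Hk')$. By Azuma's inequality its absolute value is at most
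$$(\alpha/H)\sqrt{2n\iota/k'}\le\alpha/(64H).$$
Hence $q_j=\underline m+\sum_{i\le j}I_i-\alpha/(64H)$ satisfies
$$B_p[V_j](y)-\lambda(\tilde\sigma^2+1/H)\ \le\ q_j(y,p)\ \le\ B_p[V_j](y). \tag{5}$$

*Certification.* The iterates increase and each $B_p$ is monotone. Together with the upper bound in (5), this shows that every $V_j$ is certified by the stored probes.

*Progress.* Let $W=\tilde V+\lambda\tilde V^2-2\lambda$, so that $\tilde V-2\lambda\le W\le\tilde V$. Fix $y$ with $\tilde V(y)>0$, and let $p$ be a probe with $B_p[\tilde V](y)=\tilde V(y)$. Write $Z=Z[\tilde V](y)=(1-\gamma)X+\gamma Y$, where $|X|\le1$ and $Y$ is the minimum in (2).

The map $v\mapsto v+\lambda v^2$ is increasing on $[0,1]$, so $Z[W](y)=Z+\gamma\lambda Y^2-2\gamma\lambda$. Convexity of the square gives $\gamma Y^2\ge Z^2-(1-\gamma)$. Taking expectations and using $\mathbb EZ^2=\tilde V(y)^2+\tilde\sigma^2$, we obtain
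$$B_p[W](y)\ge W(y)+\lambda(\tilde\sigma^2+1/H). \tag{6}$$

We claim that $V_j\ge W-\alpha\gamma^j$. This holds for $j=0$, and it is trivial where $\tilde V(y)=0$. At other states, the induction hypothesis with (5) and (6) gives $q_j(y,p)\ge W(y)-\alpha\gamma^{j+1}$. Also $V_j(y)+\alpha/H\ge W(y)-\alpha\gamma^{j+1}$. This proves the claim.

Since $\gamma^n\le1/e$, we conclude that $V_n\ge\tilde V-\alpha/8-\alpha/e\ge\tilde V-\alpha/2$. Summing $k+nk'$ over the epochs gives the stated total size. ∎

**Proof of Theorem 4.3.** Put $\rho=\epsilon/(18\kappa)$, $\eta=\rho/H$ and $\iota=C\log(AH\kappa/(\epsilon\delta))$. For core states $\bar x,\bar y$ and an action $a$, let
$$F(\bar x,\bar y,a)=\{z\in\mathcal S:|\bar x-z|+|z-\bar y|\le\rho+3\eta\}\times\{a\}.$$
There are $A|\mathcal G|^2$ such sets. If $|x-y|\le\rho$, then $F([x],[y],a)$ contains $K_{\rho,H}(x,y)\times\{a\}$, and all its states satisfy $|x-z|+|z-y|\le\rho+5\eta$. If in addition $(x,a)$ is covered, Lemma A.3 shows that this set has $\mu$-mass at least $q=c/(\Lambda M)$.

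Use the first $\lceil C\iota/q\rceil$ transitions to select the sets of empirical mass at least $q/2$. By Chernoff bounds, with probability at least $1-\delta/3$, every set of mass at least $q$ is selected and every selected set has mass at least $q/4$. Condition on such a first batch. If no set is selected, no policy is covered and there is nothing to prove.

Let the probes be $\mu$ conditioned on each selected set. Then $\Delta_\rho(x,a)\le5\eta$ at every covered pair. For $\pi$ covered from $s$, Theorem 3.1 gives
$$\tilde V([s])\ge V^\pi(s)-9\kappa\rho=V^\pi(s)-\epsilon/2.$$

Now run Lemma A.4 with accuracy $\epsilon/2$ and failure probability $\delta/3$. Serve a round of size $k$ from a new batch of $\lceil8k/q\rceil$ transitions, giving each probe the first $k$ that fall in its set. If the batch were continued to an infinite sequence, these would be exactly i.i.d. samples from the probe. For a given probe, the continuation is needed with probability at most $e^{-k/4}$. Every round has size at least $\iota$, so with probability at least $1-\delta/3$ it is never needed.

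By Lemma A.1, the resulting policy has $V^{\hat\pi}(s)\ge\tilde V([s])-\epsilon/2$ for all $s$. The number of transitions used is $O(1/q)$ times the total round size, which is the stated bound. ∎

### A.4 Lower Bounds

Write states as $(u,v)$ with $u\in\mathbb R$ and $v\in\mathbb R^{d-1}$. Both constructions use translates of the thin bump
$$\beta(u,v)=\frac1{2H}\big(b-|u|-\sqrt H\,|v|\big)_+ .$$
Adding any signed sum of disjointly supported translates to $\gamma u$ gives a 1-Lipschitz function. Indeed, its squared gradient norm is almost everywhere at most
$$\Big(1-\frac1{2H}\Big)^2+\frac1{4H}\le1. \tag{7}$$
Clipping to an interval preserves this property.

**Proof of Theorem 4.4(a).** Let $b\le1/20$. Take coordinates relative to an origin $o\in[1/4,3/4]^d$, and fix an action $a^*$. The reward is $|u|$. The initial state is $s_0=(b/\gamma,v_0)$ with $|v_0|=4b$. For $\omega\in\{0,1\}$, the state $s=(u,v)$ moves to $(u',0)$, where $u'$ is the following number clipped to $[-2b,2b]$:
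$$\begin{cases}\gamma u+\omega\,\beta(u-b,v),&a=a^*,\\ \min\{\gamma u,\ |s-s_0|-1.1b\},&a\ne a^*.\end{cases}$$
Both systems are nonexpansive, by (7) and because a minimum of 1-Lipschitz functions is 1-Lipschitz.

From $s_0$, action $a^*$ leads to $(b,0)$ and every other action leads to $(-1.1b,0)$. On the segment $\{(u,0):|u|\le2b\}$, actions other than $a^*$ multiply $u$ by $\gamma$. The values after the first step are as follows.

- At $(-1.1b,0)$, every policy has value $1.1b/(1+\gamma)$ in both systems.
- At $(b,0)$ with $\omega=0$, every policy has value $b/(1+\gamma)$.
- At $(b,0)$ with $\omega=1$, repeating $a^*$ multiplies $u$ by $(1+\gamma)/2$ at each step. This has value $2b/(2+\gamma)\ge1.2b/(1+\gamma)$.

So $a^*$ is the correct first action exactly when $\omega=1$. A wrong first action costs at least $0.1\gamma b/(1+\gamma)\ge b/30$.

Varying $o$ gives at least $H^{(d-1)/2}(4b)^{-d}$ bumps that are positive on disjoint sets. If $N\le\frac13AH^{(d-1)/2}(4b)^{-d}$, we can therefore choose $o$ and $a^*$ so that, with probability at least $2/3$, no source with action $a^*$ lies where the bump is positive. On that event the two systems produce the same dataset. In one of them, the first action is thus wrong with probability at least $1/3$. The expected loss is at least $b/90$, and we take $b=90\epsilon$. ∎

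**Rollouts and lattices.** For the last claim of Theorem 4.4, use the same pair with $H=t$ and $b=c\min\{1,t^{(d-1)/(2d)}(A/N)^{1/d}\}$. By the same count, we can choose a bump that misses all sources with action $a^*$. Repeating $a^*$ from $(b,0)$ gives rollouts that differ by
$$b\big[(1-1/(2t))^t-(1-1/t)^t\big]\ge b(9/16-1/e)\ge b/6.$$

For a cubic lattice of spacing $h\le1/4$, place the axis $v=0$ midway between two lattice hyperplanes. The bump with $b=\min\{1/20,h\sqrt H/2\}$ misses all sources. Accuracy $\epsilon\le c$ therefore requires $h\le C\epsilon/\sqrt H$, as claimed in Section 4.

**Proof of Theorem 4.4(b).** Shift the first coordinate so that $u\in[-1/2,1/2]$. Divide this interval into $J=1/(2b)$ cells with centers $u_j$, where $b$ is below a small constant. For a point $v_0$ and an action $a^*$ to be chosen, let $\beta_j(u,v)=\beta(u-u_j,v-v_0)$. For uniformly random signs $\omega\in\{-1,1\}^J$, define
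$$u'=\operatorname{clip}_{[-1/2,1/2]}\Big(\gamma u+\mathbf 1[a=a^*]\sum_j\omega_j\beta_j(u,v)+\sigma\xi\Big),\qquad v'=v_0.$$
Here $\xi$ is standard normal, $\sigma^2=c_0/H$ and $c_0=10^{-5}$. The reward is $u+1/2$ and the initial state is $(0,v_0)$. By (7) the system is nonexpansive.

*Step 1: most signs are hard to guess.* There are at least $(\sqrt H/(2b))^{d-1}$ disjoint tubes $\{|v-v_0|<b/\sqrt H\}$. Choose $v_0$ and $a^*$ so that the expected number of sources in the tube with action $a^*$ is at most $N(2b/\sqrt H)^{d-1}/A$.

Let $N_j$ be the expected number of those sources with $\beta_j>0$. Call cell $j$ *light* if $N_j\le c_0H/b^2$. The other cells have total length at most
$$\frac{2^dNb^{d+2}}{c_0AH^{(d+1)/2}}. \tag{8}$$

For a light cell, flipping $\omega_j$ changes the law of the dataset by KL divergence at most $N_j(b/H)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Every guess of $\omega_j$ from the dataset is therefore wrong with probability at least $1/4$.

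*Step 2: wrong guesses lose reward.* Let $\pi^\circ$ take $a^*$ exactly in the cells with $\omega_j=1$. Call an action *wrong* if it disagrees with $\pi^\circ$ about whether to take $a^*$. Along the learner's trajectory, let $G_t=\beta_j(u_t,v_0)$ if $u_t$ lies in cell $j$ and the action is wrong, and let $G_t=0$ otherwise. Then
$$u_{t+1}=\operatorname{clip}\big(g(u_t)-G_t+\sigma\xi_t\big),\qquad g(u)=\gamma u+\sum_{j:\,\omega_j=1}\beta_j(u,v_0).$$
The slope of $g$ is at least $\zeta=1-3/(2H)\ge1/4$. Run $\pi^\circ$ with the same noise, and call its trajectory $u_t^\circ$. By monotonicity, $u_t^\circ\ge u_t$ for all $t$.

Let $n=\lceil H\rceil\le3H/2$. Define $X_0=0$ and $X_{t+1}=\gamma X_t+\sigma\xi_t$, and let $\mathcal E$ be the event $\max_{t\le3n}|X_t|\le1/4$. Summation by parts gives $|X_t|\le2\max_{m\le t}|\sigma\sum_{i<m}\xi_i|$. Kolmogorov's maximal inequality then gives $\Pr(\mathcal E^c)\le192n\sigma^2\le0.01$.

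On $\mathcal E$, both trajectories stay within $b/2$ of $X_t$ through time $3n$, and no clipping occurs. Hence, for $t<3n$,
$$u^\circ_{t+1}-u_{t+1}\ge\zeta(u^\circ_t-u_t)+G_t.$$
Put $\Gamma=\frac{2H}{nb}\sum_{t=n}^{2n-1}G_t\in[0,1]$. On $\mathcal E$ we get $u_t^\circ-u_t\ge\zeta^{2n}b\Gamma/2$ for $2n\le t<3n$. Both $\zeta^{2n}$ and $\gamma^{3n}$ are bounded below by absolute constants, so
$$\mathbb E\big[V^*(s_0)-V^{\hat\pi}(s_0)\big]\ge cb\,\mathbb E[\Gamma\mathbf 1_{\mathcal E}]\ge cb\,(\mathbb E\Gamma-0.01). \tag{9}$$

*Step 3: the learner is often wrong.* Consider a reference experiment with the same signs, dataset and policy, in which the test trajectory is generated with all bumps removed. Compute $\Gamma$ from the signs, states and actions as before. Through time $2n$, the KL divergence between the two experiments is at most
$$\frac{2n\,(b/(2H))^2}{2\sigma^2}\le\frac{b^2}{c_0}.$$
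For small $b$, the two expectations of $\Gamma$ thus differ by at most $0.01$.

In the reference experiment, the state path is independent of the signs, the dataset and the learner's randomness. Given the path, each action is a guess about the sign of the current cell, made from the dataset. In a light cell it is wrong with probability at least $1/4$, by Step 1.

The reference path equals $X_t$ on $\mathcal E$. For $t\ge n$, $X_t$ is a centered Gaussian with variance in $[c_0/3,c_0]$. For small $b$, it lies within $b/2$ of the periodically extended set of cell centers with probability at least $0.49$. If (8) is below a small constant, it lies in a cell that is not light with probability at most $0.01$.

So for each $n\le t<2n$, with probability at least $0.47$, the state is in the middle half of a light cell, where $\beta_j\ge b/(4H)$. The reference expectation of $\Gamma$ is therefore at least $0.47\cdot\frac12\cdot\frac14>0.05$. It follows that $\mathbb E\Gamma\ge0.04$.

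By (9), the expected loss averaged over $\omega$ is at least $cb$, so this holds for some fixed $\omega$. Choose the integer $J$ so that $b$ is of order $\epsilon$ and this loss is at least $\epsilon$. The hypothesis $N\le cAH^{(d+1)/2}\epsilon^{-(d+2)}$ then makes (8) as small as required. ∎
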